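\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks
\begin{document}
\title{Spurious Change Points of Empirical Likelihood in Autoregressive Models with Several Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A test for one change point is usually extended to several changes by binary segmentation. We show that this extension is inconsistent for the empirical likelihood test of Piyadi Gamage and Ning, already in AR(1) models with independent and identically distributed errors. Suppose first that the errors are normal and their common variance is profiled out. A single change is then located consistently, but the trimmed statistic grows at the exact rate $n/\log n$ rather than linearly. With four suitably placed changes, the estimated change fraction converges to the centre of a regime, where nothing changes. For bounded errors two changes suffice. Given any two change fractions, the error law and the coefficients can be chosen so that, with probability tending to one, the estimate is as close as desired to any prescribed point between them. For every power of two $q\ge2$, we also construct a model with bounded errors and $q$ changes in which the first $q-1$ points reported by binary segmentation are all spurious, with probability tending to one.
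\end{abstract}

\section{Introduction}
Binary segmentation, due to Vostrikova (1981), splits a sample where a single-change statistic is largest and then treats each part in the same way. It relies on a property that goes beyond consistency for one change: when several changes are present, the maximum must still be near one of them. For least squares and CUSUM statistics this property underlies the results of Venkatraman (1992), Bai (1997) and Fryzlewicz (2014). It comes from the convexity of the limiting criterion between consecutive changes. Londschien et al.\ (2023, Proposition 3) proved the same convexity for a nonparametric likelihood ratio based on classifiers. Failures are known in other settings. The best single split of a piecewise linear trend can lie between two kinks (Baranowski et al., 2019; Fryzlewicz, 2026), and a self-normalized statistic can lose its power when there are two changes (Zhao et al., 2022).

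Empirical likelihood (EL), introduced by Owen (1988), was applied to a single change in independent data by Zou et al.\ (2007), and to time series by Baragona et al.\ (2013) and Akashi et al.\ (2018). Piyadi Gamage and Ning (2017) proposed an EL ratio for autoregressive (AR) models which combines the regression equations with equations for the mean and the error variance. For one change, and under an identifiability condition, they state that the statistic grows linearly in the sample size $n$ (their Theorem 2) and that its maximizer is consistent (their Theorem 3). They reduce the problem of several changes to this case by appealing to the consistency of binary segmentation. We know of no proof or counterexample for this reduction.

The question concerns EL under false constraints. Schennach (2007) showed that EL can then behave irregularly if the estimating functions are unbounded. The closest result to ours is that of Ghosh and Chaudhuri (2019, Theorems 3.3 and 3.4). For one independent sample, a scalar constraint and a fixed parameter, they showed that EL meets a false constraint by placing a large weight on one extreme observation. The statistic is then of order $n$ divided by the size of that observation. We use this idea throughout. Here it has to be carried out for dependent data, three constraints, profiled parameters and all splits at once.

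In this paper we show that the reduction to one change fails. With normal errors, we find the exact growth of the AR(1) statistic under one change and prove that this change is located consistently. We then give a normal model with four changes in which the estimate converges to a point with no change. The cause is the variance equation shared by the two segments. With suitable bounded errors, two changes are enough, and the estimate can be placed near any point between them. Its distance from both changes can be almost $n/2$. In the bounded examples the treatment of the variance is irrelevant.

Section 2 describes the model and Section 3 the statistic. The results are stated in Section 4 and applied to two specific models in Section 5. Section 6 discusses their scope, and the Appendix contains the proofs.

\section{Multiple Changepoint Problem in AR(1) Model}
Let $X_0=0$ and
\begin{equation}
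X_i=\phi(i/n)X_{i-1}+\epsilon_i,\qquad 1\le i\le n. \label{model}
\end{equation}
The errors $\epsilon_i$ are independent and identically distributed with mean zero and variance $\sigma^2>0$. The function $\phi:(0,1]\to(-1,1)$ is a left-continuous step function with jumps at the change fractions $0<\theta_1<\dots<\theta_q<1$. The maximal intervals on which $\phi$ is constant are called regimes. Neither $\phi$ nor the error law depends on $n$.

Put $z_i=(X_{i-1},X_i)'$. For $z=(x,y)'$ and $\beta=(b,s)\in\mathbb R\times(0,\infty)$, the estimating function of Piyadi Gamage and Ning (2017) is
\begin{equation}
g(z,\beta)=\big(y,\ x(y-bx),\ (y-bx)^2-s\big)'. \label{g}
\end{equation}
Here $b$ stands for the AR coefficient and $s$ for the error variance.

\section{Empirical Likelihood for AR(1) Changepoint Model}
For an interval $I$ of indices, let
$$\ell(I,\beta)=\inf\Big\{-\sum_{i\in I}\log w_i:\ w_i>0,\ \sum_{i\in I}w_i=|I|,\ \sum_{i\in I}w_i\,g(z_i,\beta)=0\Big\}\in[0,\infty].$$
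For a split of the segment $(l,r]$ at $k$, define
\begin{align*}
Z_{H_0}(l,k,r)&=2\inf_{b,s}\big\{\ell((l,k],(b,s))+\ell((k,r],(b,s))\big\},\\
Z_{H_1}(l,k,r)&=2\inf_{b,b^*,s}\big\{\ell((l,k],(b,s))+\ell((k,r],(b^*,s))\big\}.
\end{align*}
The EL ratio statistic is $T=Z_{H_0}-Z_{H_1}$. Following Piyadi Gamage and Ning, we call the split admissible if $\min(k-l,r-k)\ge2\lfloor\sqrt{r-l}\rfloor$. For the whole sample we omit $l=0$ and $r=n$, so $T(k)$ is their $-2\log\Lambda_k$. Let $Z_n^*$ be the maximum of $T(k)$ over admissible $k$, and let $\hat k$ be any maximizer. The proofs show that all values of $Z_{H_0}$ used below are finite with probability tending to one.

Piyadi Gamage and Ning do not say explicitly how the variance is handled. Their model has one variance for both segments, and we profile it out. Theorems 1 and 2 use this convention. Theorems 3--5 also hold if $s$ is fixed at $\sigma^2$, if each side has its own $s$, or if the first or third coordinate of \eqref{g}, or both, are deleted.

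Binary segmentation reports $\hat k$ when $Z_n^*$ exceeds a critical value. This is its first generation. Each later generation applies the same rule to the segments just created. The critical values of Piyadi Gamage and Ning are of order $\log\log n$.

\section{Main Results}
We begin with normal errors and one change.

\begin{theorem}
Let the errors be normal. Suppose that $\phi=c_1$ on $(0,\theta]$ and $\phi=c_2\ne c_1$ on $(\theta,1]$, where $0<\theta<1$. Then $\hat k/n\to\theta$ and $Z_n^*(\log n)/n\to K$ in probability, where
\begin{equation}
K=\min\Big\{\theta\,\frac{\rho_1+(s-1)^2}{s-1-\rho_1}+(1-\theta)\,\frac{\rho_2+(s-1)^2}{s-1-\rho_2}\Big\},\qquad \rho_j=\frac{(b-c_j)^2}{1-c_j^2}. \label{K}
\end{equation}
The minimum is over $b\in\mathbb R$ and $s>1+\max(\rho_1,\rho_2)$. It satisfies $2\sqrt{\theta(1-\theta)}\,|c_1-c_2|\le K<\infty$.
\end{theorem}

\begin{remark}\rm
Theorems 2 and 3 of Piyadi Gamage and Ning assume that $\sup_\lambda E\log[1+\lambda x(x\delta+e)]$ is positive, where $x$ is the regressor, $e$ the error and $\delta$ the change. This excludes normal errors, since for $\lambda\neq0$ the argument of the logarithm is negative with positive probability. By Theorem 1, the consistency of the location survives in the normal AR(1) model. The linear growth does not hold at any admissible split.
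\end{remark}

The next theorem shows that the consistency does not extend to several changes.

\begin{theorem}
Let the errors be normal and $0<a<1$. There is $h_0(a)>0$ such that the following holds for $0<h<h_0(a)$. Let
$$\phi=a\ \text{ on }(h^2,\tfrac12-h],\qquad \phi=-a\ \text{ on }(\tfrac12+h,1-h^2],\qquad \phi=0\ \text{ elsewhere}.$$
Then $\hat k/n\to\frac12$ in probability, although $\phi$ is constant near $\frac12$. Moreover, $Z_n^*(\log n)/n$ converges in probability to a positive constant. Hence binary segmentation with critical values $o(n/\log n)$ reports a spurious change with probability tending to one.
\end{theorem}

We turn to bounded errors. For $0<\kappa\le1$ and small $\delta>0$, let
\begin{equation}
\begin{gathered}
\phi=\delta f,\qquad \epsilon_i=\xi_i+\delta^2\nu_i,\\
P(\xi_i=1)=\kappa\delta^2,\qquad P(\xi_i=-\kappa)=\delta^2,\qquad P(\xi_i=0)=1-(1+\kappa)\delta^2.
\end{gathered}\label{sparse}
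\end{equation}
Here $f$ is a left-continuous step function with $|f|\le1$. The $\nu_i$ have any common centred law on $[-1,1]$, and all the $\xi_i$ and $\nu_i$ are independent. Thus the errors may take only three values, or they may have a smooth density. Write $\bar f_A$ for the average of $f$ over an interval $A$, and let $\chi(d)=\max(d,-d/\kappa)$. For $0\le u<t<v\le1$ put
\begin{equation}
\begin{aligned}
\mathcal L(u,t,v)&=\min_{d}\big\{(t-u)\chi(d-\bar f_{(u,t]})+(v-t)\chi(d-\bar f_{(t,v]})\big\}\\
&=\min\big\{(t-u)\chi(\Delta),\ (v-t)\chi(-\Delta)\big\},\qquad \Delta=\bar f_{(t,v]}-\bar f_{(u,t]}.
\end{aligned}\label{L}
\end{equation}
The two expressions agree because the first minimum is attained at one of the two kinks. The function $\mathcal L$ extends continuously, by zero, to $t=u$ and $t=v$.

\begin{theorem}
There are positive constants $C$ and $\delta_0$, depending only on $\kappa$, with the following property. In model \eqref{sparse} with fixed $\delta<\delta_0$, with probability tending to one,
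$$\Big|\frac{T(l,k,r)}{2n\sigma^2\delta}-\mathcal L\Big(\frac ln,\frac kn,\frac rn\Big)\Big|\le C\sqrt\delta$$
simultaneously for all $0\le l<k<r\le n$ with $\min(k-l,r-k)\ge n^{1/4}$.
\end{theorem}

The minimum of two terms in \eqref{L} has a peak where the terms are equal, and this need not happen at a change.

\begin{theorem}
Let $0<\theta_1<\tau<\theta_2<1$ and $\eta>0$. There is a model \eqref{model} with bounded errors and exactly two changes, at $\theta_1$ and $\theta_2$, and a constant $c>0$ such that
$$P\big(|\hat k/n-\tau|<\eta,\ Z_n^*>cn\big)\to1.$$
The same holds if $T(l,k,r)$ is maximized over the admissible splits of any family of segments of length at least $\sqrt n$ that includes the whole sample.
\end{theorem}

The last assertion covers the first step of wild binary segmentation (Fryzlewicz, 2014) with such a family. The final theorem shows that the error can recur in every generation until the changes have been separated from one another.

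\begin{theorem}
Let $q=2^m$ with $m\ge1$, and let $0<\eta<1/(4q)$. There is a model \eqref{model} with bounded errors and change fractions $\theta_j=(2j-1)/(2q)$, $1\le j\le q$, with the following property. If the critical values are uniformly $o(n)$, then with probability tending to one:
\begin{enumerate}
\item[(i)] the first $m$ generations of binary segmentation report $q-1$ points, one within $\eta n$ of each of the regime centres $nj/q$, $1\le j<q$;
\item[(ii)] generation $m+1$ reports $q$ points, one within $\eta n$ of each $n\theta_j$.
\end{enumerate}
In particular, at least $2q-1$ changes are reported.
\end{theorem}

\section{Application}
Piyadi Gamage and Ning simulate a change from $c_1=0.1$ to $c_2=0.5$. Take normal errors and $\theta=\frac12$. Theorem 1 gives $K\ge0.4$, and the choice $b=0.32$, $s=1.27$ in \eqref{K} gives $K<0.54$. So $Z_n^*/n\to0$ in probability in this model.

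Next take \eqref{sparse} with $\kappa=1$, and let $f$ have the successive values $-1,0,1$ with changes at $0.1$ and $0.9$. With $S(t)=-\int_0^tf$ we have
$$\mathcal L(0,t,1)=\frac{S(t)}{\max(t,1-t)}.$$
This equals $1/9$ at both changes and has its maximum $1/5$ at $t=\frac12$. In contrast, the squared CUSUM $S(t)^2/\{t(1-t)\}$ equals $1/9$ at the changes and $1/25$ at $t=\frac12$. For small $\delta$, EL therefore splits near the point of the middle regime at which the CUSUM is smallest.

\section{Discussion}
For an ordinary likelihood ratio, the null fit does not depend on the split, and the limiting alternative fit is a supremum of functions that are affine on each regime. This gives convexity. In the EL ratio the null fit also depends on the split, and convexity is lost in two ways. In model \eqref{sparse}, the cost of moving the coefficient of a segment is nearly piecewise linear in the displacement. Only the cheaper segment is moved, which rewards splits at which the two costs agree. In Theorem 2, the term $Z_{H_1}$ charges for any difference between the residual variances of the two sides, which rewards the split at which these variances agree.

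The results are asymptotic. The normal case depends on sample extremes of size $\sqrt{\log n}$, so very large samples may be needed to see the limits. The normal example has short regimes, and the bounded examples have small coefficients and large kurtosis. We do not know whether two or three changes can produce a spurious limit with normal errors. The examples do not concern methods that first isolate each change, as in Baranowski et al.\ (2019), or the self-weighted statistic of Akashi et al.\ (2018).

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
Lemma 1 is deterministic, Lemmas 2--4 treat normal errors, and Lemma 5 treats model \eqref{sparse}. For $I=(l,r]$ we write $I/n=(l/n,r/n]$. Let $\psi(w)=w-1-\log w$. From $\psi'(w)=(w-1)/w$ we obtain
\begin{equation}
\frac{(w-1)^2}{2\max(1,w)}\le\psi(w)\le\frac{(w-1)^2}{2\min(1,w)},\qquad\text{and}\qquad \psi(w)\le w-1\ \text{ for }w\ge1. \label{psi}
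\end{equation}

\begin{lemma}
Let $w_i>0$ for $i\in I$.
\begin{enumerate}
\item[(i)] If $\sum w_ig(z_i,\beta)=0$, then $\ell(I,\beta)\le\sum\psi(w_i)$.
\item[(ii)] If $\sum w_i=|I|$, then $-\sum\log w_i=\sum\psi(w_i)$. If also $Y_i>-1$ and $\sum w_iY_i\le0$, then $-\sum\log w_i\ge\sum\log(1+Y_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $w_i=\alpha w_i^\circ$ with $\sum w_i^\circ=|I|$. Then $\sum\psi(w_i)=|I|\psi(\alpha)-\sum\log w_i^\circ$, which gives (i) and the identity in (ii). For the last claim, $\sum\log\{w_i(1+Y_i)\}\le\sum\{w_i(1+Y_i)-1\}\le0$.
\end{proof}

We now introduce notation for normal errors. The statistic is scale invariant, so we take $\sigma=1$. For $|c|<1$, an interval $A\subset(0,1]$ and a finite set $F\subset(-1,1)$, let
$$\Sigma_c=\frac1{1-c^2}\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad \Sigma_A=\frac1{|A|}\int_A\Sigma_{\phi(t)}\,dt,$$
$$Q_c(z)=z'\Sigma_c^{-1}z=x^2-2cxy+y^2,\qquad Q_F=\min_{c\in F}Q_c.$$
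Let $F(A)$ be the set of values that $\phi$ takes on subintervals of $A$ of positive length. For a positive definite $2\times2$ matrix $M$, let $\beta(M)=(b(M),s(M))$, where
$$b(M)=\frac{M_{12}}{M_{11}},\qquad s(M)=M_{22}-\frac{M_{12}^2}{M_{11}}=\min_b\,(-b,1)M(-b,1)'.$$
Define
\begin{equation}
D(M,\beta)=\Big(M_{11}\{b-b(M)\},\ \ s-s(M)-M_{11}\{b-b(M)\}^2\Big). \label{D}
\end{equation}
Then $-D(M,\beta)$ is the mean of the last two coordinates of $g$ under a law with second moment matrix $M$. In particular it is affine in $M$. Put $G_b(z)=(xe,e^2)$ with $e=y-bx$. For a finite family $\zeta_j\in\mathbb R^2$,
$$\beta\Big(M+\sum_j\zeta_j\zeta_j'\Big)=\beta\quad\text{if and only if}\quad\sum_jG_b(\zeta_j)=D(M,\beta).$$
We call $\sum_jQ_F(\zeta_j)$ the cost of the family, and we set
$$H_{F,b}(D)=\inf\Big\{\sum_jQ_F(\zeta_j):\ \sum_jG_b(\zeta_j)=D\Big\},\qquad J_F(M,\beta)=H_{F,b}(D(M,\beta)).$$
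Families of at most $2|F|$ points suffice. Indeed, group the points by the minimizing $c$, and write the matrix $\sum\zeta_j\zeta_j'$ of each group as a sum of two matrices of rank at most one.

The function $H_{F,b}$ is subadditive and positively homogeneous, and it does not increase when $F$ is enlarged. Every point of the half-plane $\Pi=\{D:D_2>0\}$ is a value of $G_b$. So $H_{F,b}$ is finite, convex and continuous on $\Pi$. Since $Q_c(z)=(1-2bc+b^2)x^2+2(b-c)xe+e^2$, the Cauchy--Schwarz inequality gives
\begin{equation}
H_{\{c\},b}(D)=(1-2bc+b^2)\frac{D_1^2}{D_2}+2(b-c)D_1+D_2,\qquad D\in\Pi. \label{H}
\end{equation}

Finally, suppose that $F\subset[-a,a]$, so that $Q_F(z)\ge(1-a)\|z\|^2$. Since $|b(\Sigma_A)|<1$, the minimum formula for $s$ gives $0\le s(\Sigma_A+W)-s(\Sigma_A)\le2\tr W$ for positive semidefinite $W$. Hence
\begin{equation}
0\le s-s(\Sigma_A)\le\frac{2}{1-a}J_F(\Sigma_A,\beta)\qquad\text{whenever }J_F(\Sigma_A,\beta)<\infty. \label{var}
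\end{equation}

Parts (ii) and (iii) of the next lemma describe the limit set of a normal sample. This is classical for independent observations; see Davis et al.\ (1988).

\begin{lemma}
For standard normal errors the following quantities tend to zero in probability.
\begin{enumerate}
\item[(i)] $(n\sqrt{\log n})^{-1}\sum_{i\le n}\|z_i\|^4$, and the maximum over intervals with $|I|\ge\sqrt n$ of
$$\frac{\log n}{|I|}\Big|\sum_{i\in I}X_i\Big|+\Big\|\frac1{|I|}\sum_{i\in I}z_iz_i'-\Sigma_{I/n}\Big\|.$$
\item[(ii)] The positive part of $\max_{i\le n}Q_{\phi(i/n)}(z_i)/(2\log n)-1$.
\item[(iii)] $\sup_{\omega:Q_c(\omega)=1}\min_{i\in B_n}\|z_i/\sqrt{2\log|B_n|}-\omega\|$, where $B_n$ is a nonrandom interval inside a regime with coefficient $c$ and $|B_n|\ge\lfloor\sqrt n\rfloor$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $(X_1,\dots,X_n)'$ is the image of the error vector $\epsilon$ under a matrix of norm at most $(1-\max|\phi|)^{-1}$. Within a regime with coefficient $c$, the matrix $Ez_iz_i'$ approaches $\Sigma_c$ geometrically fast.

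(i) The first claim follows from Markov's inequality. The sum $\sum_IX_i$ is centred normal with variance $O(|I|)$. Each entry of $\sum_Iz_iz_i'$ is a form $\epsilon'B\epsilon$ with $\|B\|=O(1)$ and $\|B\|_{\rm HS}^2=O(|I|)$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) states that, for an absolute constant $c_0>0$,
$$P(|\epsilon'B\epsilon-E\epsilon'B\epsilon|>x)\le2\exp\{-c_0\min(x^2/\|B\|_{\rm HS}^2,\ x/\|B\|)\}.$$
A union bound over at most $n^2$ intervals proves the second claim.

(ii) The $O(\log n)$ indices within $\log n$ of the start of a regime contribute a maximum of order $o_p(\log n)$. At all other indices the covariance is $\Sigma_c+o(1)$, uniformly. There $P(Q_c(z_i)>2(1+\eta)\log n)\le n^{-1-\eta/2}$ for large $n$, by the $\chi^2_2$ tail. A union bound finishes the proof.

(iii) Cut $B_n$ into blocks of length $\lceil\log n\rceil$. At the last index of a block, $z_i$ is a linear function of the errors in that block, plus a remainder. The remainders are uniformly $o_p(1)$, because $\max_i|X_i|=O_p(\sqrt{\log n})$. The linear functions are independent normal vectors with covariance $\Sigma_c+o(1)$. Fix $\omega$ with $Q_c(\omega)<1$. Each of these vectors lies within distance one of $\omega\sqrt{2\log|B_n|}$ with probability $|B_n|^{-Q_c(\omega)+o(1)}$, and there are $|B_n|^{1-o(1)}$ of them. So at least one does, with probability tending to one. Apply this to a finite net of $\{Q_c<1\}$.
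\end{proof}

We need (iii) only for countably many sequences $B_n$. These are the first and the last $\lfloor\sqrt n\rfloor$ indices, and the sets $(nu,nv]$ with rational $u<v$ in one regime. Every subsequence therefore has a further subsequence along which all these limits hold almost surely. To prove convergence in probability, it is enough to argue along such a subsequence for a fixed outcome at which the limits hold. We do so in Lemmas 3 and 4 and in the proofs of Theorems 1 and 2. The sequences of splits and parameters there may thus depend on the data.

\begin{lemma}
Suppose that $I_n/n\to A$ with $|A|>0$, and that $\phi(i/n)\in F$ for all $i\in I_n$. If $(2\log n)\,\ell(I_n,\beta_n)/|I_n|\to\Lambda<\infty$, then $\beta_n$ is bounded, and each of its limit points $\beta$ satisfies $J_F(\Sigma_A,\beta)\le\Lambda$.
\end{lemma}
\begin{proof}
Choose weights satisfying the constraints in the definition of $\ell$, with
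$$\sum\psi(w_i)\le\ell(I_n,\beta_n)+1=O(n/\log n).$$
Put $M_n=|I_n|^{-1}\sum w_iz_iz_i'$. Call $i$ heavy if $w_i>\sqrt{\log n}$, and light otherwise. By \eqref{psi}, $\sum_{\rm light}(w_i-1)^2=O(n/\sqrt{\log n})$. The Cauchy--Schwarz inequality and Lemma 2(i) give $\sum_{\rm light}(w_i-1)z_iz_i'=o(n)$. Therefore
$$M_n=\Sigma_A+\sum_{c\in F}W_{n,c}+o(1),\qquad W_{n,c}=\frac1{|I_n|}\sum_{i\ {\rm heavy},\ \phi(i/n)=c}(w_i-1)z_iz_i'.$$
For heavy $i$ we have $w_i-1\le(1+o(1))\psi(w_i)$ uniformly. By Lemma 2(ii),
$$\sum_{c\in F}\tr(\Sigma_c^{-1}W_{n,c})\le(1+o(1))\frac{2\log n}{|I_n|}\sum\psi(w_i)=\Lambda+o(1).$$
So the positive semidefinite matrices $W_{n,c}$ are bounded, and the smallest eigenvalue of $M_n$ is eventually bounded away from zero. The constraints give $\beta_n=\beta(M_n)$, which is thus bounded. Every limit point has the form $\beta(\Sigma_A+\sum_cW_c)$ with $W_c$ positive semidefinite and $\sum_c\tr(\Sigma_c^{-1}W_c)\le\Lambda$. The spectral decompositions of the $W_c$ give a family of cost at most $\Lambda$.
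\end{proof}

\begin{lemma}
Let $I_n$ be $(0,k_n]$ or $(k_n,n]$ with $k_n$ admissible, and suppose that $I_n/n\to A$. If $|A|=0$, let $\Sigma_A$ mean $\Sigma_c$, where $c$ is the coefficient at the corresponding end of the sample. Fix $\beta$ with $D(\Sigma_A,\beta)\in\Pi$. Then
$$\limsup\frac{2\log n}{n}\,\ell(I_n,\beta)\le|A|\,J_{F(A)}(\Sigma_A,\beta),$$
where the right side is zero if $|A|=0$.
\end{lemma}
\begin{proof}
Suppose that $|A|>0$. Write $F=F(A)$ and $D=D(\Sigma_A,\beta)$, and fix $\eta>0$. For small $\varepsilon>0$, take a nearly optimal family for $D-\varepsilon^2(1,2)$, and add the points $\varepsilon(0,1)'$ and $\varepsilon(1,b+1)'$. By the continuity of $H_{F,b}$, this gives a family for $D$ with cost at most $H_{F,b}(D)+\eta$.

Replace each nonzero point $\zeta$ by the two points $\pm\zeta/\sqrt{Q_F(\zeta)}$, each with mass $Q_F(\zeta)/2$, and merge equal points. Let $\Gamma(z)=(y,G_b(z))\in\mathbb R^3$. We obtain distinct points $\omega_j$ with $Q_F(\omega_j)=1$, and masses $\alpha_j>0$, such that
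$$\sum_j\alpha_j\Gamma(\omega_j)=(0,D),\qquad \sum_j\alpha_j\le H_{F,b}(D)+\eta.$$
The vectors $\Gamma(\omega_j)$ span $\mathbb R^3$, since they include $(\pm1,0,1)$ and a vector with nonzero second coordinate.

Let $N=2\log n$. By Lemma 2(iii) there are indices $i_j\in I_n$, eventually distinct, with $z_{i_j}/\sqrt N\to\omega_j$. Let $\tilde g_i$ be $g(z_i,\beta)$ with its first coordinate multiplied by $\sqrt N$. Then $\tilde g_{i_j}/N\to\Gamma(\omega_j)$. Also $|I_n|^{-1}\sum_{I_n}\tilde g_i\to-(0,D)$ by Lemma 2(i). By the spanning property there are $\alpha_{n,j}\to\alpha_j$ with
$$\frac1{|I_n|}\sum_{i\in I_n}\tilde g_i+\frac1N\sum_j\alpha_{n,j}\,\tilde g_{i_j}=0.$$
Take $w_{i_j}=1+|I_n|\alpha_{n,j}/N$, and $w_i=1$ at all other indices. Lemma 1(i) and \eqref{psi} give $\ell(I_n,\beta)\le|I_n|\sum_j\alpha_{n,j}/N$. Since $\eta$ is arbitrary, the claim follows.

If $|A|=0$, use the same construction with $F=\{c\}$ and $N=\log n$. The indices $i_j$ are now chosen among the first, or the last, $\lfloor\sqrt n\rfloor$ indices. This gives $\ell(I_n,\beta)=O(|I_n|/\log n)=o(n/\log n)$.
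\end{proof}

\begin{lemma}
Consider model \eqref{sparse} and put $\mu=\sigma^2\delta$. There are positive $C$ and $\delta_0$, depending only on $\kappa$, such that for fixed $\delta<\delta_0$ the following holds with probability tending to one. For every interval with $|I|\ge n^{1/4}$,
\begin{align}
\ell(I,(\delta d,\sigma^2))&\le|I|\mu\{\chi(d-\bar f_{I/n})+C\sqrt\delta\}&&\text{for all }|d|\le1,\label{up}\\
\ell(I,(\delta d,s))&\ge|I|\mu\{\chi(d^\circ-\bar f_{I/n})-C\sqrt\delta\}&&\text{for all }d\in\mathbb R,\ s>0,\label{low}
\end{align}
where $d^\circ$ is the point of $[-1,1]$ nearest to $d$. The bound \eqref{low} uses only the second coordinate of $g$.
\end{lemma}
\begin{proof}
In this proof, $C$ and the constants in $O(\cdot)$ depend only on $\kappa$. Set $\xi_0=0$. The variance $\sigma^2$ is of exact order $\delta^2$, so $\mu$ is of exact order $\delta^3$. We have $X_i=\xi_i+O(\delta)$ surely. For $i\ge1$ we also have $EX_i^2=\sigma^2(1+O(\delta^2))$, and hence $EX_i^4=O(\delta^2)$. Let
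$$V_i(d)=X_{i-1}(X_i-\delta dX_{i-1})=X_{i-1}\epsilon_i+\delta\{f(i/n)-d\}X_{i-1}^2.$$
For $|d|\le1$ and $i\ge2$ it follows that $EX_i=0$ and
\begin{gather*}
EV_i(d)=\mu\{f(i/n)-d+O(\delta^2)\},\qquad EV_i(d)^2=O(\delta^4),\\
E(X_i-\delta dX_{i-1})^2-\sigma^2=O(\delta^4).
\end{gather*}
Let cells $1,2,3,4$ consist of the $i\in I$ for which $(\xi_{i-1},\xi_i)$ equals $(0,1)$, $(0,-\kappa)$, $(1,1)$ and $(1,-\kappa)$ respectively. Let $\pi_j$ be the proportion of $I$ in cell $j$.

Consider the sum over $I$ of a cell indicator, or of a monomial of degree at most four in $z_i$. Changing $(\xi_j,\nu_j)$ changes $X_i$ by at most $C\delta^{i-j}$ for $i\ge j$. So it changes the sum by at most a number $a_j$, where $\sum_ja_j^2=O(|I|)$. By the inequality of McDiarmid (1989), the sum deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum a_j^2)$. Take $x=\delta^5|I|$ and a union bound over $I$. With probability tending to one, for all $|I|\ge n^{1/4}$ and $|d|\le1$,
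\begin{equation}
\begin{gathered}
\frac1{|I|}\sum_Ig(z_i,(\delta d,\sigma^2))=\mu\{(0,\bar f-d,0)'+O(\delta)\},\qquad \frac1{|I|}\sum_IV_i(d)^2=O(\mu\delta),\\
\pi_1,\pi_2\ge\delta^2/C,\qquad \pi_3,\pi_4>0,
\end{gathered}\label{lln}
\end{equation}
where $\bar f=\bar f_{I/n}$. We work on this event.

\emph{Upper bound.} Up to errors $O(\delta)$, the averages $\bar g_1,\dots,\bar g_4$ of $g$ over the four cells are
$$(1,0,1)',\qquad(-\kappa,0,\kappa^2)',\qquad(1,1,1)',\qquad(-\kappa,-\kappa,\kappa^2)'.$$
The combination of these four vectors with the coefficients
$$\alpha_3=-\alpha_1=(d-\bar f)^++\sqrt\delta,\qquad \alpha_4=-\alpha_2=\{(\bar f-d)^++\sqrt\delta\}/\kappa$$
equals $(0,d-\bar f,0)'$. The first three vectors are linearly independent. So we can change $\alpha_1,\alpha_2,\alpha_3$ by $O(\delta)$ to obtain exactly
$$\frac1{|I|}\sum_Ig(z_i,(\delta d,\sigma^2))+\mu\sum_j\alpha_j\bar g_j=0.$$
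For small $\delta$ we still have $\alpha_3,\alpha_4>0$. Put $w_i=1+\mu\alpha_j/\pi_j$ on cell $j$, and $w_i=1$ outside the cells. On cells 1 and 2 we have $w_i=1+O(\delta)>0$. By \eqref{psi}, these two cells contribute $O(\mu^2/\delta^2)=O(\mu\delta)$ to $|I|^{-1}\sum\psi(w_i)$. Cells 3 and 4 contribute at most $\mu(\alpha_3+\alpha_4)$. Lemma 1(i) gives \eqref{up}.

\emph{Lower bound.} Put $\lambda=-(1-\sqrt\delta)$ if $d\ge\bar f$, and $\lambda=(1-\sqrt\delta)/\kappa$ otherwise. Let $Y_i=\lambda V_i(d^\circ)$. Any feasible weights satisfy $\sum w_iV_i(d)=0$. Since $V_i$ is nonincreasing in $d$ and $|\bar f|\le1$, this implies $\sum w_iY_i\le0$ in each of the cases $d>1$, $|d|\le1$ and $d<-1$.

We have $-\kappa-O(\delta)\le V_i(d^\circ)\le1+O(\delta)$, so $1+Y_i\ge\sqrt\delta/2$ for small $\delta$. Hence
$$\log(1+Y_i)\ge\frac{Y_i}{1+Y_i}\ge Y_i-\frac{2Y_i^2}{\sqrt\delta}.$$
By \eqref{lln}, the average of the right side is $\mu\{\chi(d^\circ-\bar f)+O(\sqrt\delta)\}$. Lemma 1(ii) gives \eqref{low}.
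\end{proof}

In the next two proofs a tilde on $T$, $Z_{H_0}$ or $Z_{H_1}$ denotes multiplication by $(\log n)/n$.

\medskip
\noindent\textbf{Proof of Theorem 1:}
\begin{proof}
Put $D^{(j)}=D(\Sigma_{c_j},\beta)$ and $H_j=H_{\{c_j\},b}$. By \eqref{D} and \eqref{H},
$$D^{(j)}=\Big(\frac{b-c_j}{1-c_j^2},\ s-1-\rho_j\Big),\qquad H_j(D^{(j)})=\frac{\rho_j+(s-1)^2}{s-1-\rho_j}\quad\text{if }s>1+\rho_j.$$
Outside $\Pi$, the function $H_j$ is finite only at the origin. If one $D^{(j)}$ is zero, the other has a negative second coordinate. So $K$ is the infimum of $\theta H_1(D^{(1)})+(1-\theta)H_2(D^{(2)})$ over all $\beta$.

Since $\max(\rho_1,\rho_2)$ is bounded away from zero, the objective in \eqref{K} tends to infinity at the boundary of its domain and at infinity. Hence the minimum is attained. Let $\bar\rho=\theta\rho_1+(1-\theta)\rho_2$. The objective is at least $\bar\rho/(s-1)+(s-1)\ge2\sqrt{\bar\rho}$, and $\bar\rho\ge\theta(1-\theta)(c_1-c_2)^2$. This proves the bounds on $K$.

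Let $k_0=\lfloor n\theta\rfloor$. Apply Lemma 3 to both sides of this split, with nearly minimizing parameters and along subsequences. It gives $\liminf\tilde Z_{H_0}(k_0)\ge K$. Lemma 4 with the parameters $(c_1,1+\varepsilon)$ and $(c_2,1+\varepsilon)$ gives $\limsup\tilde Z_{H_1}(k_0)\le\varepsilon$ for every $\varepsilon>0$. Thus $\liminf\tilde T(k_0)\ge K$.

Now let $\beta=(b,s)$ be a minimizer in \eqref{K}. The objective is strictly increasing in each $\rho_j$, so $b$ lies in the closed interval between $c_1$ and $c_2$. Put $H=H_{\{c_1,c_2\},b}$. We claim that, for all $p_1,p_2>0$,
\begin{equation}
H(p_1D^{(1)}+p_2D^{(2)})<p_1H_1(D^{(1)})+p_2H_2(D^{(2)}). \label{strict}
\end{equation}
The weak inequality holds by subadditivity. Suppose that there is equality, and let $\lambda$ be a subgradient of $H$ at $p_1D^{(1)}+p_2D^{(2)}$. By homogeneity, $\lambda\cdot D\le H(D)\le H_j(D)$ on $\Pi$, and the first inequality is an equality at that point. This forces $\lambda\cdot D^{(j)}=H_j(D^{(j)})$ for both $j$. Since $H_j$ is smooth, $\lambda=\nabla H_j(D^{(j)})$ for both $j$. The derivative of the objective in $s$ is therefore $\lambda_2$, so $\lambda_2=0$. Then $\lambda_1D^{(j)}_1=H_j(D^{(j)})>0$ for both $j$. Hence $b-c_1$ and $b-c_2$ are nonzero and have the same sign, a contradiction. This proves \eqref{strict}.

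Let $k_n$ be admissible with $k_n/n\to t\in[0,1]$, and apply Lemma 4 to both sides with this $\beta$. A side $A$ of positive length, meeting the two regimes in lengths $p_1$ and $p_2$, contributes at most $H_{F(A),b}(p_1D^{(1)}+p_2D^{(2)})$. Hence $\limsup\tilde Z_{H_0}(k_n)\le K$. If $t\ne\theta$, one side has $p_1,p_2>0$, and \eqref{strict} makes the inequality strict.

Since $T(k_0)\le T(\hat k)\le Z_{H_0}(\hat k)$, the only limit point of $\hat k/n$ is $\theta$, and $\tilde T(\hat k)\to K$.
\end{proof}

\noindent\textbf{Proof of Theorem 2:}
\begin{proof}
Here $C$ denotes positive constants that depend only on $a$ and may change from line to line. We take $h$ sufficiently small in terms of $a$. Write $L_t=\Sigma_{(0,t]}$, $R_t=\Sigma_{(t,1]}$ and $m=\frac12-h-h^2$. For $|t-\frac12|\le h$ we have $F((0,t])=\{0,a\}$, $F((t,1])=\{0,-a\}$ and
\begin{equation}
L_t=\frac mt\Sigma_a+\Big(1-\frac mt\Big)\Sigma_0,\qquad R_t=\frac m{1-t}\Sigma_{-a}+\Big(1-\frac m{1-t}\Big)\Sigma_0. \label{LR}
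\end{equation}
For such $t$ define
$$U(t,\beta)=tJ_{\{0,a\}}(L_t,\beta)+(1-t)J_{\{0,-a\}}(R_t,\beta),\qquad K_h=\inf_\beta U(\tfrac12,\beta).$$
For every $t\in(0,1)$, the reflection $(x,y)\mapsto(-x,y)$ takes $L_t$ to $R_{1-t}$. It also takes $Q_c$ to $Q_{-c}$, and $\beta=(b,s)$ to $\bar\beta=(-b,s)$. In particular $U(1-t,\beta)=U(t,\bar\beta)$. Moreover, if $\beta(L_{1/2})=(b_0,s_0)$, then $\beta(R_{1/2})=(-b_0,s_0)$. For small $h$ we have $b_0\ge a/2$.

\emph{Step 1: the central split.} Lemma 3 gives $\liminf\tilde Z_{H_0}(\lfloor n/2\rfloor)\ge K_h$. With the parameters $(\pm b_0,s_0+\varepsilon)$, both sides have $D=(0,\varepsilon)$. So Lemma 4 and \eqref{H} give $\limsup\tilde Z_{H_1}(\lfloor n/2\rfloor)\le\varepsilon$ for every $\varepsilon>0$. Therefore
\begin{equation}
\liminf\tilde T(\lfloor n/2\rfloor)\ge K_h. \label{centre}
\end{equation}

\emph{Step 2: nearly optimal families.} Let $\gamma=1/(1-a^2)$. The choice $\beta=(0,\gamma+1)$ shows that $K_h\le C$. Fix $0<\eta\le1$. Choose $\beta$, and families of at most four points for $D(L_{1/2},\beta)$ and $D(R_{1/2},\beta)$, whose average cost is at most $K_h+\eta$. Their points have norm at most $C$, and hence $\|\beta\|\le C$.

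Suppose that $b\ge0$; the other case is symmetric. By \eqref{D}, the right family satisfies $\sum x_je_j=D_1(R_{1/2},\beta)\ge a/2$. The Cauchy--Schwarz inequality gives $D_2(R_{1/2},\beta)=\sum e_j^2\ge1/C$. Again by \eqref{D}, $D_2(L_{1/2},\beta)\ge D_2(R_{1/2},\beta)$. So each of the two families contains a point with $e^2\ge1/C$. The constants do not depend on $\eta$, so we also obtain $K_h\ge1/C$.

In Steps 3--6, $k_n$ is admissible and $k_n/n\to t\le\frac12$. Limits above $\frac12$ are handled by reflecting the deterministic bounds.

\emph{Step 3: splits near the end.} Let $t\le t_0\le\frac14$, and take $\beta=(0,\gamma+\sqrt{t_0})$. On both sides $\sqrt{t_0}\le D_2\le C$ and $|D_1|\le C$. The off-diagonal entry of $\int_0^1\Sigma_{\phi}$ is zero, and $\phi=\pm a$ outside a set of length $O(h)$. So the right side has $|D_1|\le Ct_0$ and $D_2\le\sqrt{t_0}+Ch$. Each side of positive length contains the coefficient $0$, and $H_{\{0\},0}(D)=D_1^2/D_2+D_2$. Lemma 4 yields
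$$\limsup\tilde Z_{H_0}(k_n)\le C(\sqrt{t_0}+h).$$
Since $K_h\ge1/C$, we can fix $t_0=t_0(a)$ so that this bound is below $K_h/2$ for all small $h$.

\emph{Step 4: $Z_{H_0}$ in the central regime.} In the coordinates $(x,e)$, the map $G_b$ has the smooth inverses $D\mapsto\pm(D_1/\sqrt{D_2},\sqrt{D_2})$ on $\Pi$. Start from the families of Step 2. For $|t'-\frac12|\le h$, move one point with $e^2\ge1/C$ in each family, so that the families represent $D(L_{t'},\beta)$ and $D(R_{t'},\beta)$. This is possible for small $h$, since these vectors move by $O(h)$.

Continue to charge each point by the form $Q_c$ that was minimal for it at $t'=\frac12$, and weight the two costs by $t'$ and $1-t'$. By \eqref{LR}, this gives a smooth function $\bar U$ on $[\frac12-h,\frac12+h]$ with
$$U(t',\beta)\le\bar U(t'),\qquad\bar U(\tfrac12)\le K_h+\eta,\qquad|\bar U''|\le C.$$
For $\frac12-h\le t\le\frac12$ the linear terms cancel in $\bar U(t)+\bar U(1-t)$. Hence
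\begin{equation}
\min\{U(t,\beta),U(t,\bar\beta)\}\le\tfrac12\{\bar U(t)+\bar U(1-t)\}\le K_h+\eta+C(\tfrac12-t)^2. \label{semi}
\end{equation}
For both $\beta$ and $\bar\beta$, both sides have $D_2\ge1/C$. Apply Lemma 4 and let $\eta\to0$. This gives $\limsup\tilde Z_{H_0}(k_n)\le K_h+C(\frac12-t)^2$.

\emph{Step 5: $Z_{H_0}$ at the remaining splits.} Let $t_0\le t<t_1=\frac12-h$. Let $\beta^*$ be the one of $\beta,\bar\beta$ that attains the minimum in \eqref{semi} at $t_1$. We have
$$L_t=\Sigma_a+O(h^2),\qquad L_{t_1}=\Sigma_a+O(h^2),\qquad(1-t)R_t=(t_1-t)\Sigma_a+(1-t_1)R_{t_1}.$$
So the vectors $D(\cdot,\beta^*)$ of all these matrices lie in $\Pi$. Also $F((t,1])=\{0,a,-a\}$. Lemma 4 and subadditivity give
$$\limsup\tilde Z_{H_0}(k_n)\le tJ_{\{0,a\}}(L_t,\beta^*)+(t_1-t)J_{\{0,a\}}(\Sigma_a,\beta^*)+(1-t_1)J_{\{0,-a\}}(R_{t_1},\beta^*).$$
By \eqref{H}, the convex function $H_{\{0,a\},b^*}$ lies between $0$ and $C$ on a disc of radius $1/C$ about $D(L_{t_1},\beta^*)$. It is therefore $C$-Lipschitz on the disc of half that radius. So the right side above is at most $U(t_1,\beta^*)+Ch^2$. Use \eqref{semi} and let $\eta\to0$. Together with Step 4 this gives
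\begin{equation}
\limsup\tilde Z_{H_0}(k_n)\le K_h+Cd_t^2\quad\text{for }t_0\le t\le\tfrac12,\qquad d_t=\min(h,\tfrac12-t). \label{Z0}
\end{equation}

\emph{Step 6: the cost of a common variance.} Let $t_0\le t\le\frac12$. Apply Lemma 3 to both sides, with $F=\{0,a,-a\}$ and parameters that nearly attain $Z_{H_1}(k_n)$. The two limiting parameters have the same $s$. By \eqref{var},
$$\liminf\tilde Z_{H_1}(k_n)\ge\tfrac12(1-a)\,t_0\,|s(R_t)-s(L_t)|.$$
To bound this difference we use
$$s(\Sigma_A)=1+\min_b\frac1{|A|}\int_A\frac{(\phi-b)^2}{1-\phi^2}.$$
If $t\le\frac12-h$, the choice $b=a$ gives $s(L_t)\le1+h^2/t_0$. On the other side,
$$s(R_t)\ge1+\min_b\{2hb^2+m(b+a)^2\}\ge1+a^2h.$$
If $t\ge\frac12-h$, we use \eqref{LR} and
$$s\big((1-p)\Sigma_{\pm a}+p\Sigma_0\big)=1+\frac{a^2\gamma\,p(1-p)}{\gamma(1-p)+p}.$$
The derivative of this function at $p=0$ is $a^2$. The two weights $p_L=1-m/t$ and $p_R=1-m/(1-t)$ are $O(h)$, and $p_R-p_L\ge8m(\frac12-t)$. In both cases $s(R_t)-s(L_t)\ge d_t/C$ for small $h$. Hence
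\begin{equation}
\liminf\tilde Z_{H_1}(k_n)\ge d_t/C. \label{Z1}
\end{equation}

\emph{Conclusion.} By \eqref{Z0} and \eqref{Z1}, $\limsup\tilde T(k_n)\le K_h+Cd_t^2-d_t/C$ for $t_0\le t\le\frac12$. Since $d_t\le h$, for small $h$ this bound is strictly below $K_h$ unless $t=\frac12$, where it equals $K_h$. Step 3 covers $t\le t_0$. Comparison with \eqref{centre} shows that $\hat k/n\to\frac12$ and $\tilde T(\hat k)\to K_h>0$.
\end{proof}

\noindent\textbf{Proof of Theorem 3:}
\begin{proof}
Work on the event of Lemma 5. Taking $d=\bar f_{I/n}$ in \eqref{up} separately on the two sides gives $0\le Z_{H_1}\le2n\mu C\sqrt\delta$. The first minimum in \eqref{L} is attained in $[-1,1]$. So \eqref{up} and \eqref{low}, with a common $d$, give $|Z_{H_0}/(2n\mu)-\mathcal L|\le C\sqrt\delta$. Subtracting proves the theorem.

The upper bounds use $s=\sigma^2$ and weights satisfying all three equations. The lower bound holds for every $s$ and uses only the second equation. The proof therefore covers all the variants listed in Section 3.
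\end{proof}

\noindent\textbf{Proof of Theorem 4:}
\begin{proof}
Suppose first that $\tau\ge\frac12$. Put $\kappa=(1-\tau)/\tau$ and $p=\min(\theta_1,1-\theta_2)$. Let $f$ take the values $-p/\theta_1$, $0$ and $p/(1-\theta_2)$ on the three regimes. The function $S(t)=|\int_0^tf|$ is at most $p$, and it equals $p$ on $[\theta_1,\theta_2]$. For $u=0$ and $v=1$ we have $\Delta=S(t)/\{t(1-t)\}$. Hence
$$\mathcal L(0,t,1)=\frac{S(t)}{\max(1-t,\kappa t)}.$$
If $\tau<\frac12$, replace $f$ by $-f$ and take $\kappa=\tau/(1-\tau)$. The denominator then becomes $\max(\kappa(1-t),t)$. In both cases the denominator has its unique minimum at $\tau$. So $\mathcal L(0,\cdot,1)$ has its unique maximum at $\tau$, with value $p(1+1/\kappa)$.

For a general segment, take $d=0$ in \eqref{L}. Since $\chi$ is convex and positively homogeneous,
$$\mathcal L(u,t,v)\le\int_u^v\chi(-f)\le\int_0^1\chi(-f)=p(1+1/\kappa).$$
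The second inequality is strict unless $u=0$ and $v=1$. Thus $(0,\tau,1)$ is the unique maximizer of the continuous function $\mathcal L$ on the compact set $0\le u\le t\le v\le1$.

It follows that there is $\varepsilon>0$ with $\mathcal L(u,t,v)\le\mathcal L(0,\tau,1)-3\varepsilon$ whenever $|t-\tau|\ge\eta$. Fix $\delta<\delta_0$ with $C\sqrt\delta<\min(\varepsilon,p)$. By Theorem 3, with probability tending to one, $T(0,\lfloor n\tau\rfloor,n)$ exceeds $2n\mu p$. It also exceeds the statistic at every competing split with $|k/n-\tau|\ge\eta$. Theorem 3 applies to all these splits, because $2\lfloor\sqrt{r-l}\rfloor\ge n^{1/4}$ when $r-l\ge\sqrt n$.
\end{proof}

\noindent\textbf{Proof of Theorem 5:}
\begin{proof}
Take $\kappa=1$. Let $f(t)$ be the multiple of $1/q$ nearest to $t$, with ties rounded down. Its jumps are at the stated $\theta_j$. With $e(t)=|t-f(t)|$ we have $\int_0^tf=\{t^2-e(t)^2\}/2$. If $u$ and $v$ are multiples of $1/q$, substitution in \eqref{L} gives
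$$\mathcal L(u,t,v)=\frac{(v-u)\{(t-u)(v-t)+e(t)^2\}}{2\max(t-u,v-t)}.$$
Let $t^*=(u+v)/2$. If $q(v-u)$ is even, then $e(t)\le|t-t^*|$. The expression in braces is then at most $(v-u)^2/4$, with equality at $t^*$. If $q(v-u)=1$, that expression equals $(v-u)\min(t-u,v-t)$, which is also largest at $t^*$. The denominator is smallest only at $t^*$. So on every dyadic interval of length at least $1/q$, the function $\mathcal L(u,\cdot,v)$ has a unique and positive maximum at the midpoint.

Fix one such interval and $\eta'>0$. By Theorem 3 and the uniform continuity of $\mathcal L$, there is $\eta''\in(0,\eta')$ with the following property. Suppose that $C\sqrt\delta\le\eta''$ and that the endpoints of a segment are within $\eta''n$ of $nu$ and $nv$. Then, on the event of Theorem 3 and for large $n$, every maximizing split of that segment is within $\eta'n$ of $nt^*$. Its statistic is at least a positive multiple of $n$, so the split is reported.

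There are finitely many such dyadic intervals. Choose the tolerances backwards from generation $m+1$, starting with $\eta$, and then fix $\delta$ small enough for all of them. The event of Theorem 3 covers all segments at once, including those selected from the data. By induction, for $1\le j\le m+1$, generation $j$ reports one point within $\eta n$ of each odd multiple of $n2^{-j}$ in $(0,n)$. This proves (i) and (ii).
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Akashi, F., Dette, H. and Liu, Y. (2018). Change point detection in autoregressive models with no moment assumptions. \emph{J. Time Ser. Anal.} 39. arXiv:1612.01520.
\item Bai, J. (1997). Estimating multiple breaks one at a time. \emph{Econometric Theory} 13, 315--352.
\item Baragona, R., Battaglia, F. and Cucina, D. (2013). Empirical likelihood for break detection in time series. \emph{Electron. J. Stat.} 7, 3089--3123.
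\item Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. \emph{J. R. Stat. Soc. B} 81, 649--672.
\item Davis, R. A., Mulrow, E. and Resnick, S. I. (1988). Almost sure limit sets of random samples in $\mathbb R^d$. \emph{Adv. Appl. Probab.} 20, 573--599.
\item Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. \emph{Ann. Statist.} 42, 2243--2281.
\item Fryzlewicz, P. (2026). LABS: Extending the scope of binary segmentation via a look-ahead device. arXiv:2608.21122.
\item Ghosh, S. and Chaudhuri, S. (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.
\item Londschien, M., B\"uhlmann, P. and Kov\'acs, S. (2023). Random forests for change point detection. \emph{J. Mach. Learn. Res.} 24. arXiv:2205.04997.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
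\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.
\item Piyadi Gamage, R. D. and Ning, W. (2017). Empirical likelihood for change point detection in autoregressive models. arXiv:1711.09533.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.\ 82.
\item Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.} 35, 634--672.
\item Venkatraman, E. S. (1992). \emph{Consistency Results in Multiple Change-Point Problems}. Ph.D. thesis, Stanford University.
\item Vostrikova, L. Yu. (1981). Detecting ``disorder'' in multidimensional random processes. \emph{Soviet Math. Dokl.} 24, 55--59.
\item Zhao, Z., Jiang, F. and Shao, X. (2022). Segmenting time series via self-normalisation. \emph{J. R. Stat. Soc. B} 84. arXiv:2112.05331.
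\item Zou, C., Liu, Y., Qin, P. and Wang, Z. (2007). Empirical likelihood ratio test for the change-point problem. \emph{Statist. Probab. Lett.} 77, 374--382.
\end{list}
\end{document}
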